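# Local Minima of Regularized Weighting: A Sharp Threshold for Tight, Equal Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Weighting (RW) fits $k$ models to $n$ points, penalizing uneven weights on the points with strength $\alpha$. Its robustness guarantee for clustering concerns global minimizers, but its algorithm is local. We determine how much regularization makes every local minimum global for $k$ equal clusters, each concentrated at a point, with mutual distances in $[\Delta,D]$.

The answer changes at $D=\sqrt2\,\Delta$. Up to this ratio, $\alpha\ge nD^2$ suffices for every $k$. Beyond it, the worst-case threshold is
$$\alpha/n=\tfrac k8\,(D^2-2\Delta^2)+O(D^2).$$
We also give matching bounds on the loss of the worst local minimum when $\alpha/n$ lies between a large constant multiple of $D^2$ and $(k-1)(D^2-2\Delta^2)/8$. The threshold carries over to mixtures of log-concave clusters of sufficiently small radius. For point clusters, no fixed separable convex penalty that is differentiable at the uniform weights works for all $k$, whereas adding an $\ell_1$ term does.

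## 1 Introduction

Objectives for learning several models at once are rarely convex, and they are usually minimized by local search. A guarantee about the global minimizer therefore leaves open whether the search can settle somewhere else. For $k$-means it can, even when the clusters are equal in size and far apart.

Regularized Weighting was introduced by Vainsencher, Mannor and Xu [1]. Each model receives a distribution over the data, and the average of these distributions is pulled toward uniform with strength $\alpha$. Because $\alpha$ is finite, distant outliers can be dropped. Theorem 2 of [1] shows that *global* minimizers resist outliers for a range of $\alpha$ reaching up to $13nR^2$, where $R$ is the radius of the inliers.

The same penalty should also help local search, since it pushes models from crowded clusters toward neglected ones. We ask how far this effect goes. We first treat $k$ equal point clusters with distances in $[\Delta,D]$, where the global minimum is zero. Write
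$$a=\alpha/n,\qquad \Gamma=D^2-2\Delta^2,$$
and call a local minimum *spurious* if it is not global. The results are as follows.

1. **A lower bound.** For $\Gamma>0$ and $D^2\le a\le(k-1)\Gamma/8$, we construct a strict local minimum that misses at least $\lfloor k\Gamma/(8a+2\Gamma)\rfloor$ clusters.

2. **A matching upper bound.** Let $a\ge D^2$. There is no spurious local minimum if $\Gamma\le0$, or if $a>k\Gamma/8+C_0D^2$, where $C_0$ is an absolute constant. For $2C_0D^2\le a\le(k-1)\Gamma/8$, the worst local minimum has loss $\Theta(D^2\Gamma/a)$.

3. **Noise and outliers.** The bad minima survive all sufficiently small perturbations of the data distribution. The upper bounds extend to log-concave clusters of sufficiently small radius. These tolerances depend on the instance and are not explicit.

4. **The role of the penalty.** A fixed separable convex penalty that is differentiable at the uniform weights admits spurious minima for large even $k$. An $\ell_1$ term of strength $D^2/2$ removes them for point clusters, for every $k$.

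### 1.1 Relation to previous work

The reweighting scheme of [1] was developed further in [2], with guarantees on breakdown and convergence. Bad local optima at large separation are known for Gaussian likelihoods [3], and those of $k$-means are classified in [4].

The closest results impose exact balance, which corresponds to $\alpha=\infty$. Luo and Mixon [5, Theorem 4] show that all local minimizers of the noise-averaged balanced $k$-means objective are global. Mena [6] excludes certain stationary configurations for an entropic transport loss. Mérigot, Santambrogio and Sarrazin [7] bound the error of a balanced Lloyd step from well-spread centers.

Exact balance forces the models to explain every outlier. To our knowledge, neither the finite threshold nor the transition at $\sqrt2$ has been identified before. Our treatment of log-concave clusters adapts an idea from the stability theory of optimal transport [8, 9].

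## 2 Formulation

Let $X=(x_i)_{i=1}^n$ be data and $M=(m_j)_{j=1}^k$ be models in a Euclidean space, with $k\ge2$. Let $\triangle^n$ be the probability simplex and $\mathbf u$ its uniform element.

**Definition 1** ([1]). The *RW clustering loss* is
$$L(M)=\min_{\mathbf w_1,\dots,\mathbf w_k\in\triangle^n}\ \alpha\|\mathbf u-\mathbf v\|_2^2+\frac1k\sum_{j,i}\mathbf w_{j,i}\|x_i-m_j\|^2,\qquad \mathbf v=\frac1k\sum_j\mathbf w_j .$$

The algorithm of [1] alternates between computing optimal weights and moving each model to its weighted mean.

**Definition 2.** Let $0<\Delta\le D$. The data are *$(k,\Delta,D)$-tight* if they consist of $n/k$ copies of each of $c_1,\dots,c_k$, where $d_{il}=\|c_i-c_l\|^2\in[\Delta^2,D^2]$ for $i\ne l$.

For tight data, let $P_{ij}$ be the total weight that model $j$ gives to cluster $i$. Each column of $P$ sums to one. Define
$$s_i=\sum_jP_{ij},\qquad m_j(P)=\sum_iP_{ij}c_i,\qquad V_j=\sum_iP_{ij}\|c_i-m_j(P)\|^2=\sum_{i<l}P_{ij}P_{lj}d_{il}.$$
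Put $M(P)=(m_j(P))_j$ and $V=\sum_jV_j$. By convexity we may spread weight evenly within each cluster, so
$$kL(M)=\min_P\ f(P)+\sum_j\|m_j-m_j(P)\|^2,\qquad f(P)=a\sum_i(s_i-1)^2+V. \tag{2.1}$$
The function $f$ vanishes exactly on permutation matrices.

We call $p_i=2a(s_i-1)$ the *price* of cluster $i$. The *misplaced weight* is
$$H=\sum_i(s_i-1)_+=\sum_i(1-s_i)_+=\tfrac k2\|\mathbf v-\mathbf u\|_1 .$$

### 2.1 Two properties of local minima

The partial derivatives of $f$, using the last expression for $V_j$, are
$$G_{ij}=p_i+\sum_ld_{il}P_{lj}=p_i+\|c_i-m_j(P)\|^2+V_j. \tag{2.2}$$

**Definition 3.** The matrix $P$ is *stable* if it satisfies both conditions below.

- **(S1)** If $P_{ij}>0$, then $G_{ij}=\min_lG_{lj}$.
- **(S2)** Every matrix $\delta$ that has zero column sums and vanishes wherever $P$ does satisfies
$$\sum_j\Big\|\sum_i\delta_{ij}c_i\Big\|^2\le a\sum_i\Big(\sum_j\delta_{ij}\Big)^2 .$$

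It is *strictly stable* if, in addition, $G_{ij}>\min_lG_{lj}$ whenever $P_{ij}=0$, and (S2) is strict for $\delta\ne0$.

**Lemma 1.** *If $M$ is a local minimum and $P$ is optimal in (2.1), then $M=M(P)$ and $P$ is stable. Conversely, if $P$ is strictly stable, then $M(P)$ is a strict local minimum with loss $f(P)/k$, and alternating optimization started close enough stays in any prescribed neighborhood of it.*

Let $T$ be the bipartite graph that joins cluster $i$ to model $j$ when $P_{ij}>0$.

**Lemma 2.** *If $P$ is stable, then $\max_ip_i-\min_ip_i\le D^2$, every $|s_i-1|$ is less than $D^2/(2a)$, and $T$ is a forest.*

Both lemmas are proved in Appendix A.

**Example 1.** Place two models on one cluster, none on a second, and one on each of the others. The prices are $2a$, $-2a$ and $0$, so this arrangement is strictly stable when $a<\Delta^2/4$. Thus even equidistant clusters need $a$ of order $D^2$. We concentrate on $a\ge D^2$.

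## 3 Spurious local minima in clustering

A large penalty rules out Example 1, because an empty cluster is expensive. However, many models can each give a little weight to a missed cluster. The shortage is then spread so thinly that a quadratic penalty barely registers it.

**Theorem 1.** *Let $\Gamma>0$ and $D^2\le a\le(k-1)\Gamma/8$. Set $\kappa=\lceil4a/\Gamma\rceil$ and $q=\lfloor k/(2\kappa)\rfloor\ge1$. There are $(k,\Delta,D)$-tight data in $\mathbb R^{k-1}$ and a strictly stable $P$ such that, at the strict local minimum $M(P)$:*

- *the misplaced weight is $H=q$;*
- *$q$ clusters are at distance at least $4\Delta/5$ from every model;*
- *the loss is at least $qD^2/(5k)\ge D^2\Gamma/(100a)$.*

For example, take $\Delta=D/2$ and let $R$ be the smallest enclosing radius, so that $R^2\le D^2/2$ by Jung's theorem. If $D^2\le a\le13R^2$, a range covered by the robustness theorem of [1], then $\kappa\le52$. A local minimum can therefore miss $\lfloor k/104\rfloor$ clusters, with no noise and no outliers. The construction is in Appendix B.

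## 4 The critical regularization

The construction is extremal, including its leading constant. Set $C_0=1230$, a value we have not optimized.

**Theorem 2.** *Let the data be $(k,\Delta,D)$-tight and let $a\ge D^2$. If $P$ is stable and is not a permutation matrix, then:*

1. $\Gamma>0$;
2. $1\le H\le kD^2/(8a)$;
3. $V\le307D^2H$ *and* $f(P)\le308D^2H$;
4. $(a-C_0D^2)\,H\le k\Gamma/8$.

Let $a^*$ be the infimum of those $a_0\ge D^2$ such that no $(k,\Delta,D)$-tight data set has a spurious local minimum at any $a\ge a_0$. Lemma 1 and Theorems 1 and 2 give the following.

**Corollary 1.** *If $D\le\sqrt2\,\Delta$, every local minimum is global for all $a\ge D^2$. Otherwise,*
$$\frac{k-1}8\,\Gamma\ \le\ a^*\ \le\ \frac k8\,\Gamma+C_0D^2 .$$
*For $2C_0D^2\le a\le(k-1)\Gamma/8$, the supremum of the loss over local minima of $(k,\Delta,D)$-tight data lies between $D^2\Gamma/(100a)$ and $77D^2\Gamma/a$.*

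Parts 2 and 3 also show that, for all $a\ge D^2$, every local minimum on tight data has loss at most $39D^4/a$. This bound depends on neither $k$ nor the dimension.

The proof, in Appendix C, has three ingredients.

First, prices span at most $D^2$. Sharing out a shortage uses up $\Delta^2$ of this span, and sharing out a surplus uses another $\Delta^2$. What remains is $\Gamma$.

Second, this accounting has errors proportional to $V$. We bound $V$ by taking the majority of three random roundings of $P$, which in a forest leaves few clusters uncovered.

Third, a surplus $H$ and a shortage $H$ spread over $k$ clusters create a gap of at least $8aH/k$ in average price. Up to the errors, this gap must fit within $\Gamma$.

## 5 Noise and outliers

For a distribution $Q$, put $\mu=kQ$ and define
$$kL_Q(M)=\min\ a\int(v-1)^2d\mu+\sum_j\int\|x-m_j\|^2d\nu_j .$$
The minimum is over probability measures $\nu_j$ with $\sum_j\nu_j=v\mu$. For an empirical distribution this is Definition 1. Fix $c_1,\dots,c_k$ as in Definition 2, and let $Q_0$ be uniform on them.

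**Theorem 3.** *Fix $a>0$. If $Q_N\to Q_0$ weakly, then $L_{Q_N}\to L_{Q_0}$ uniformly on bounded sets. Consequently:*

- *every strict local minimum of $L_{Q_0}$ is a limit of local minima of $L_{Q_N}$;*
- *if $M_N\to M$ and each $M_N$ minimizes $L_{Q_N}$ on a ball of fixed radius about itself, then $M$ is a local minimum of $L_{Q_0}$.*

Weak convergence allows finite samples, small fat tailed noise, slightly unequal classes and a small fraction of arbitrary outliers. The minima of Theorem 1 survive all of these.

For log-concave clusters, such as uniform distributions on balls, we can treat local minima at every scale.

**Theorem 4.** *Fix $a\ge D^2$ and $\varepsilon>0$. There is $r>0$ such that the following holds whenever $Q$ is an equal mixture of log-concave distributions supported in the balls $B(c_i,r)$.*

*Every local minimum of $L_Q$ is within $\varepsilon$ of $M(P)$, and its loss is within $\varepsilon$ of $f(P)/k$, for some stable $P$. If $\Gamma\le0$ or $a>k\Gamma/8+C_0D^2$, then every local minimum of $L_Q$ is global.*

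See Appendix D for the proofs.

## 6 The choice of penalty

Raising $a$ to the threshold weakens outlier rejection. A point of weight zero must have loss at least $2a$ under some model, since otherwise it would pay to shift weight to it from the heaviest point. At $a\ge a^*$ with $\Gamma>0$, this requires a distance of at least $\frac12\sqrt{(k-1)\Gamma}$.

The squared penalty is motivated in [1] partly by its indifference to small departures from uniformity. That indifference causes the difficulty. Consider a general separable penalty $n^{-1}\sum_i\phi(n\mathbf v_i)$, so that RW has $\phi(s)=a(s-1)^2$.

**Theorem 5.** *Fix $D>0$.*

1. *Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and convex, vanish only at $1$, and be differentiable at $1$. For every large even $k$, some $k$ equal point clusters in $[0,D]$ have a spurious local minimum.*
2. *Let $\phi(s)=a(s-1)^2+\frac12D^2|s-1|$ with $a>0$. Then no $(k,\Delta,D)$-tight data set has a spurious local minimum, for any $k$ and $\Delta$.*

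The second penalty still rejects outliers at distance $O(D)$. Take $a=D^2$, and suppose that at least half of the points lie within $D$ of a model. One of these points has $n\mathbf v_i\le2$. Comparing marginal costs with that point shows that the model gives no weight to any point of loss above $6D^2$. Theorem 5 is proved in Appendix E.

## 7 Conclusion

On equal point clusters with $D\le\sqrt2\,\Delta$, RW has no spurious local minima at a regularization level independent of $k$. At any fixed larger ratio, the level needed in the worst case grows linearly in $k$, and we have located it up to an additive $O(D^2)$.

The upper bounds concern local minima. They do not exclude saddle points at which the alternating algorithm might stop. An explicit noise tolerance in Theorem 4 remains to be found.

# Supplementary Material

## A Stable matrices: proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* Let $M$ be a local minimum with optimal $P$. If $M\ne M(P)$, moving $M$ toward $M(P)$ lowers (2.1). Hence $M=M(P)$. For $P'$ near $P$,
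$$f(P')\ge kL(M(P'))\ge kL(M)=f(P).$$
So $P$ is a local minimum of the quadratic $f$ on a product of simplices. Conditions (S1) and (S2) are first- and second-order necessary conditions for this.

Conversely, strict stability is the second-order sufficient condition with strict complementarity, so $P$ is a strict local minimum of $f$. At $M=M(P)$, the objective in (2.1) is convex in the matrix, being the weight problem of Definition 1. It has a strict local minimum at $P$, so $P$ is its only minimizer.

By compactness, any optimal $P'$ for a nearby $M'$ is near $P$. Then (2.1) gives $kL(M')\ge f(P)$, with equality only for $M'=M$.

Finally, the alternating update fixes $M$, is continuous at $M$, and never increases $L$. It therefore preserves all sufficiently low sublevel sets of $L$ within a small ball about $M$. ∎

*Proof of Lemma 2.* A cluster $i$ of maximal price has $s_i\ge1$, so it has a neighbor $j$ in $T$. For every $l$, (S1) gives
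$$p_i\le G_{ij}\le G_{lj}\le p_l+D^2.$$
The prices sum to zero, so each has absolute value less than $D^2$. If $T$ had a cycle, placing alternating signs $\pm1$ on it would give a $\delta$ with zero row and column sums. Since the $c_i$ are distinct, this would violate (S2). ∎

## B The construction: proof of Theorem 1

The hypotheses give $5\le\kappa\le\min(5a/\Gamma,\lfloor k/2\rfloor)$. Form $2q$ groups of $\kappa$ clusters, and make each remaining cluster a group by itself. Using mutually orthonormal vectors $e_i$ and $e'_g$, put
$$c_i=\tfrac{\Delta}{\sqrt2}\,e_i+\sqrt{\tfrac{D^2-\Delta^2}2}\;e'_{\mathrm{group}(i)} .$$
Distances are $\Delta$ within groups and $D$ between groups. The affine hull has dimension $k-1$. Let $\beta=2a/\kappa\le\Gamma/2$, and assign the $k$ models as follows.

- Each singleton has its own model. Its price is $0$.
- In $q$ *crowded* groups, each cluster has its own model, and one extra model is uniform on the group. All prices are $\beta$.
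- In $q$ *short* groups, one cluster $o$ is the hub. Each other cluster $i$ has a model with weight $1-y$ on $i$ and $y$ on $o$, where
$$y=\frac{2a-\Delta^2}{2a\kappa-2\Delta^2}\in(0,1/\kappa].$$

In a short group, $p_i=-2ay$ and $p_o=2a((\kappa-1)y-1)$. The choice of $y$ gives
$$p_i+\Delta^2y=p_o+\Delta^2(1-y).$$
Thus in every column, $G_{ij}$ is constant on the support. This constant is less than $\beta+\Delta^2$, and all prices are at least $-\beta-\Delta^2$.

*Strictness of (S1).* If cluster $i$ and model $j$ belong to different groups, then
$$G_{ij}=p_i+D^2\ge D^2-\Delta^2-\beta\ge\beta+\Delta^2 .$$
Within a crowded group, a zero entry has $G_{ij}=\beta+\Delta^2$, against $\beta$ on the support of its column. Within a short group, it has $G_{ij}=-2ay+\Delta^2$, against $-2ay+\Delta^2y$.

*Strictness of (S2).* In a crowded group only the extra column can vary. The right side of (S2) minus the left is $(a-\Delta^2/2)\|\delta\|^2$. In a short group, let $z_i$ be the changes in the hub weights. The difference is then
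$$(a-\Delta^2)\sum_iz_i^2+a\Big(\sum_iz_i\Big)^2.$$
Both forms are positive definite, so $P$ is strictly stable.

Each crowded group contributes $1$ to $H$, and no other group contributes. A hub is at distance $(1-y)\Delta\ge4\Delta/5$ from the models of its own group. Its squared distance from any other model $j$ is $D^2-V_j>\Delta^2$.

By Cauchy–Schwarz, each of the $2q$ large groups pays a penalty of at least $a/\kappa\ge\Gamma/5$. Each extra model has $V_j=\frac12\Delta^2(1-1/\kappa)\ge2\Delta^2/5$. Therefore $f(P)\ge qD^2/5$. Finally, $q\ge k/(4\kappa)\ge k\Gamma/(20a)$. ∎

## C Upper bounds: proof of Theorem 2

Write $m_j=m_j(P)$. By Lemma 2, $T$ is a forest and $1/2<s_i<3/2$.

### C.1 Leaves and the ratio $\sqrt2$

Discard the components of $T$ that are single edges. Since $P$ is not a permutation matrix, what remains has $N\ge1$ clusters, $N$ models, no isolated vertex, and fewer than $2N$ edges. So some remaining cluster is a leaf, and so is some remaining model.

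Let $i$ be a leaf cluster. Its model $j$ has another neighbor $o$, and $P_{ij}=s_i=1-y$ with $y>0$. By (S1),
$$p_o+\Delta^2(1-y)\le G_{oj}=G_{ij}\le-2ay+D^2y .$$
Since $2a\ge D^2+\Delta^2$, we obtain $p_o\le-\Delta^2$.

Now take a leaf model, attached to a cluster $i'$. This cluster has another neighbor $j'$, and $s_{i'}=1+y'$ with $0<P_{i'j'}\le y'$. Hence
$$\Delta^2<2ay'+\Delta^2(1-y')\le G_{i'j'}\le G_{oj'}\le D^2-\Delta^2 .$$
This proves part 1.

### C.2 Rounding

Consider the nonnegative matrices supported on $T$ with unit column sums and with $i$th row sum in $[\lfloor s_i\rfloor,\lceil s_i\rceil]$. They form a polytope with integral vertices, because bipartite incidence matrices are totally unimodular [10].

Writing $P$ as a convex combination of vertices gives a random map $\pi$ from models to clusters with $\Pr(\pi(j)=i)=P_{ij}$. Call cluster $i$ *defective* if $|\pi^{-1}(i)|\ne1$. This has probability $|s_i-1|$. In expectation, $2H$ clusters are defective and $H$ are uncovered.

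If $H<1$, some outcome is a permutation matrix $\Pi$. By (S1) and (S2), the quadratic $\tau\mapsto f(P+\tau(\Pi-P))$ has zero slope at $0$ and nonnegative curvature. Then $f(P)\le f(\Pi)=0$, a contradiction. Thus $H\ge1$.

Let $k_+$ and $k_-$ count the clusters with $s_i>1$ and $s_i<1$. Their average prices are $2aH/k_+$ and $-2aH/k_-$. These differ by at least $8aH/k$, and by at most $D^2$. This proves part 2.

### C.3 The total variance

Order the weights of model $j$ as $w_1\ge w_2\ge\cdots$. Put $\rho_j=1-w_1-w_2$, and let $\lambda_j$ be the distance between its two heaviest clusters. Call the model

- *dominant* if $w_1\ge3/4$;
- *split* if it is not dominant and $\rho_j\le1/8$.

The two heaviest edges of a split model are its *main edges*. Their weights lie in $[1/8,3/4]$.

**Lemma 3.** *On any path in $T$, the sum of $\lambda_j^2$ over split models traversed through both main edges is at most $8D^2$.*

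*Proof.* Shorten the path so that it begins and ends at clusters, and its first and last models are of this kind. Let $e_0,e_1$ be its end edges. Let $T_0,T_1$ be the disjoint subtrees that these edges cut off beyond the path.

The sum of $s_i$ over $T_0$ equals the number of models in $T_0$ plus $P_{e_0}$. Its distance from the integers is at least $1/8$, so
$$h_0:=\sum_{i\in T_0}|s_i-1|\ge1/8.$$
Define $h_1\ge1/8$ in the same way.

Route a unit flow through $T$ from the distribution $|s_i-1|/h_0$ on $T_0$ to the distribution $|s_i-1|/h_1$ on $T_1$. This gives a matrix $\delta$ with zero column sums, whose row sums are these two distributions with opposite signs. At a model on the path, $\delta$ equals $+1$ and $-1$ on the two path edges and vanishes elsewhere. By (S2) and Lemma 2, the sum in question is at most
$$a\cdot\frac{D^2}{2a}\Big(\frac1{h_0}+\frac1{h_1}\Big)\le8D^2 .\qquad∎$$

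Let $\pi_1,\pi_2,\pi_3$ be independent copies of $\pi$, viewed as edge sets. Write $V=V'+V''$, where $V'$ comes from the dominant models.

*Two roundings.* A forest with $2t$ vertices of odd degree decomposes into $t$ edge-disjoint paths ending at those vertices. In the symmetric difference of $\pi_1$ and $\pi_2$, only defective clusters can have odd degree. So it decomposes into at most $2H$ paths in expectation.

A split model is traversed through both main edges with probability $2w_1w_2$. Lemma 3 therefore gives
$$\sum_{j\text{ split}}w_1w_2\lambda_j^2\le8D^2H. \tag{C.1}$$

*Three roundings.* Let $K$ be the set of clusters that are defective for at least one copy, so $\mathbb E|K|\le6H$. Let $T'$ be the forest of edges used by exactly one or two copies.

At a model, or at a cluster outside $K$, each copy uses exactly one edge. Such a vertex has degree $0$, $2$ or $3$ in $T'$. All leaves of $T'$ thus lie in $K$. Hence $T'$ has at most $|K|$ vertices of degree three or more.

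A non-dominant model has degree three with probability at least $(1-\sum_iw_i^2)\rho_j\ge\rho_j/4$. So the $\rho_j$ of these models sum to at most $24H$. A split model has $V_j\le w_1w_2\lambda_j^2+\rho_jD^2$. Any other non-dominant model has $V_j\le D^2/2\le4\rho_jD^2$. With (C.1), this yields
$$V''\le104D^2H. \tag{C.2}$$

*The majority.* Set $\pi^*(j)=\pi_2(j)$ if $\pi_2(j)=\pi_3(j)$, and $\pi^*(j)=\pi_1(j)$ otherwise. This map contains every edge used by at least two copies. A cluster that it leaves uncovered lies in $K$ or has degree three in $T'$. There are at most $2|K|$ such clusters.

By (S1) and (2.2), $p_i+\|c_i-m_j\|^2$ is constant over the neighbors $i$ of $j$. Equate its $P$-average with its value at $\pi^*(j)$, and sum over $j$. With $N_i=|(\pi^*)^{-1}(i)|$, we get
$$V=\sum_j\|c_{\pi^*(j)}-m_j\|^2+\sum_i(N_i-1)p_i-\sum_i(s_i-1)p_i .$$
The last sum is nonnegative. The middle sum is at most $2|K|D^2$ by Lemma 2. Therefore
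$$V\le\sum_j\mathbb E\|c_{\pi^*(j)}-m_j\|^2+12D^2H. \tag{C.3}$$

Fix $j$, index the clusters by decreasing weight, and put $\xi_i=w_i\|c_i-m_j\|^2$. Since $\Pr(\pi^*(j)=i)=w_i(1+w_i-\|w\|^2)$,
$$\mathbb E\|c_{\pi^*(j)}-m_j\|^2-V_j=\sum_i(w_i-\|w\|^2)\,\xi_i. \tag{C.4}$$
This is always at most $V_j/4$.

Now let $j$ be dominant. Cauchy–Schwarz applied to $w_1(c_1-m_j)=-\sum_{i>1}w_i(c_i-m_j)$ gives $\xi_1\le(1-w_1)V_j\le V_j/4$. In (C.4), the coefficient of $\xi_1$ is at most $3/16$, and all other coefficients are at most $-5/16$. So (C.4) is at most $-3V_j/16$.

Substituting into (C.3) gives $\frac3{16}V'\le\frac14V''+12D^2H$. By (C.2),
$$V\le\tfrac73V''+64D^2H\le307D^2H .$$
The penalty equals $\frac12\sum_ip_i(s_i-1)\le\frac12D^2H$. This proves part 3.

### C.4 The leading constant

Since $s_i<3/2$, the edges of weight at least $3/4$ form a matching. Extend it arbitrarily to a bijection between clusters and models. Let $j$ be the partner of cluster $i$, and put $\underline p=\min_lp_l$. We claim that
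$$\begin{aligned}
p_i&\ge \underline p+\Delta^2-8V_j&&\text{if }s_i<1,\\
p_i&\le \underline p+D^2-\Delta^2+8V_j+\Delta^2(s_i-1)&&\text{if }s_i>1.
\end{aligned}\tag{C.5}$$

If $j$ is not dominant, then $V_j\ge\frac12\Delta^2(1-\|w\|^2)\ge\Delta^2/8$, and (C.5) follows from Lemma 2.

Otherwise write $P_{ij}=1-y$ and $e=\sum_ld_{il}P_{lj}$. Since $V_j\ge(1-y)e$, we have $\Delta^2y\le e\le\frac43V_j$.

- If $s_i<1$, then $j$ has another neighbor $o$, and $p_i+e=G_{oj}\ge\underline p+\Delta^2(1-y)$.
- If $s_i>1$, then $i$ has another neighbor $j'$ with $P_{ij'}\le s_i-1+y$, and $p_i+\Delta^2(1-P_{ij'})\le G_{ij'}\le\underline p+D^2$.

Each case gives (C.5).

Sum (C.5) over the clusters of each type, and put $B=2aH-8V-\Delta^2H$. Then
$$B/k_-\le-\underline p-\Delta^2,\qquad B/k_+\le\underline p+D^2-\Delta^2 .$$
If $B>0$, adding these gives $4B/k\le\Gamma$. If $B\le0$, the same bound holds by part 1. By part 3, $B\ge2(a-C_0D^2)H$. This proves part 4. ∎

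## D Perturbations: proof of Theorem 3 and Theorem 4

Introduce multipliers $t_j$ for the constraints that each $\nu_j$ has mass one. The optimal value is convex in these masses and finite near $(1,\dots,1)$, so optimal multipliers exist. Put $g_j(x)=t_j-\|x-m_j\|^2$ and $g=\max_jg_j$. Then
$$\begin{aligned}
kL_Q(M)&=\max_t\ \sum_jt_j+\int\min_{u\ge0}\big[a(u-1)^2-ug\big]d\mu\\
&=\max_t\ \sum_jt_j+ak-\frac1{4a}\int(g+2a)_+^2\,d\mu .
\end{aligned}\tag{D.1}$$
At the optimum, $v=(1+g/2a)_+$ and $\nu_j$ is concentrated on $\{g_j=g\}$. This is the population form of [1, Lemma 2].

### D.1 Weak convergence

Let $M$ range over a bounded set. For large $N$, half the mass of $Q_N$ lies in a fixed ball, on which $g\ge\max_jt_j-C$. The objective in (D.1) is then at most
$$\sum_jt_j+ak-\frac k{8a}\big(\max_jt_j-C\big)_+^2 .$$
Its maximum is nonnegative, so the maximizing $t$ lie in a fixed bounded set.

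For such $M$ and $t$, the functions $(g+2a)_+^2$ are uniformly bounded and uniformly Lipschitz. Weak convergence is uniform over such a family. This proves the convergence in Theorem 3. Both consequences follow by comparing values on a small closed ball. ∎

### D.2 The cost of reassigning a log-concave cluster

The next lemma shows that shifting weight within a small cluster is cheap. Using log-concavity to obtain strong convexity of a transport dual follows [8, 9].

**Lemma 4.** *Let $X$ have density in $[1/2,2]$ with respect to a log-concave probability measure $\lambda$ on a ball of radius $r$. Let $u_j,\psi_j$ be finitely many affine functions, with $\|\nabla u_j\|\le\Lambda$ and with $|\psi_j|\le\Lambda r$ on the ball. Let $J$ be a random index maximizing $u_j(X)$, and put*
$$S=\max_j(u_j+\psi_j)(X)-(u_J+\psi_J)(X).$$
*Then, for an absolute constant $C$,*
$$\operatorname{Var}\psi_J(X)\le C\big(\Lambda r\,\mathbb ES+r^2\max_j\|\nabla\psi_j\|^2\big).$$

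*Proof.* Rescale to the unit ball and $\Lambda=1$. Put $\gamma=\max_j\|\nabla\psi_j\|\le1$ and
$$U_\theta(x)=\max_j(u_j+\theta\psi_j)(x)+\|x\|^2.$$
Then
$$U_{1/2}\Big(\frac{x+y}2\Big)-\frac{U_0(x)+U_1(y)}2\le\frac{\gamma\|x-y\|-\|x-y\|^2}4\le\frac{\gamma^2}{16}.$$

The Prékopa–Leindler inequality [11] states that nonnegative functions with $F(\frac{x+y}2)^2\ge F_0(x)F_1(y)$ for all $x,y$ satisfy $(\int Fd\lambda)^2\ge\int F_0d\lambda\int F_1d\lambda$. Apply it to $F=e^{\gamma^2/16-U_{1/2}}$, $F_0=e^{-U_0}$ and $F_1=e^{-U_1}$.

Let $\omega$ be the probability measure proportional to $e^{-(U_0+U_1)/2}\lambda$, and put
$$h=\tfrac12(U_1-U_0),\qquad Z=U_0+U_1-2U_{1/2}+\gamma^2/8\in[0,2].$$
We obtain
$$1+4\,\mathbb E_\omega Z\ge(\mathbb E_\omega e^{Z/2})^2\ge\mathbb E_\omega e^{h}\,\mathbb E_\omega e^{-h}\ge1+\operatorname{Var}_\omega h .$$

The law of $X$ is within an absolute constant factor of $\omega$, so $\operatorname{Var}h(X)\le C\,\mathbb EZ(X)$. To finish, use $2h(X)=\psi_J(X)+S$, together with $0\le S\le2$ and $Z(X)\le S+\gamma^2/8$. ∎

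### D.3 Limits of local minima are stable

Take any sequence of mixtures as in Theorem 4 with $r\to0$, and a local minimum $M$ of each. Let $\nu_j,t$ be optimal for $M$, and set $P_{ij}=\nu_j(B(c_i,r))$. Pass to a subsequence along which $P\to P^0$.

*First-order condition.* Each $m_j$ is the mean of $\nu_j$. So $g$ oscillates by at most $(D+2r)^2$ on the support, and by $O(r)$ on each cluster. Since $a\ge D^2$ and $v$ has mean one, $v\ge1/3$ for small $r$. On cluster $i$ we therefore have
$$v=s_i+O(r),\qquad g=2a(v-1)=p_i+O(r).$$
It follows that $M\to M(P^0)$ and $kL_Q(M)\to f(P^0)$. Also
$$t_j\le p_i+\|c_i-m_j\|^2+O(r),$$
with equality up to $O(r)$ when $P_{ij}>0$. Thus $P^0$ satisfies (S1).

*Second-order condition.* Fix $\delta$ as in (S2) for $P^0$, with row sums $\dot s_i$. When $P_{ij}>0$, let $z_{ij}$ be the mean of $\nu_j$ conditioned on cluster $i$. Put
$$b_j=\sum_i\delta_{ij}z_{ij},\qquad m_j'=m_j+\tau b_j,$$
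where $\tau>0$. Let $t',g'_j,g'$ be optimal dual quantities for $M'$. The function $\psi_j=g_j'-g_j$ is affine, with gradient $2\tau b_j$.

Fix a cluster $i$, and use only indices $j$ with $P_{ij}>0$. Draw $(X,J)$ from the restrictions of the $\nu_j$ to this cluster, normalized by $s_i$. Define $S$ as in Lemma 4, with $u_j(x)=g_j(x)+\|x-c_i\|^2$ and $\Lambda=4D$.

Put $\chi_j=\delta_{ij}/P_{ij}-\dot s_i/s_i$. These numbers stay bounded as $r\to0$, and $\mathbb E\chi_J=0$. We claim that for each small $r$ and all sufficiently small $\tau$,
$$\tau\,\mathbb E[\chi_J\psi_J(X)]\le\tfrac12\mathbb ES+O(r)\tau^2. \tag{D.2}$$

Adding a common constant to the $\psi_j$ changes neither side, so assume $\mathbb E\psi_J(X)=0$. Let $A$ be the maximum of the $|\psi_j|$ on the ball. If $A\le\Lambda r$, then (D.2) follows from Lemma 4, Cauchy–Schwarz and Young's inequality.

If $A>\Lambda r$, apply Lemma 4 to $\theta\psi_j$ with $\theta=\Lambda r/A$. For small $\tau$, one of these functions has absolute value at least $\Lambda r/2$ throughout the ball. The variance is therefore bounded below independently of $\tau$. By convexity, the rescaled functions have slack at most $\theta S$. Hence $\mathbb ES\ge cA$, with $c>0$ independent of $\tau$. The left side of (D.2) is $O(\tau A)$, so the claim holds in this case too.

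Now use $u=v':=(1+\tau\dot s_i/s_i)v$ on cluster $i$ in the first line of (D.1) for $M'$. Since $g'(X)-g(X)\ge\psi_J(X)+S$, inequality (D.2) gives
$$\int v'(g'-g)\,d\mu\ge\sum_{i,j}(P_{ij}+\tau\delta_{ij})\psi_j(z_{ij})-O(r)\tau^2 .$$
Because $\psi_j$ is affine, the sum over $i$ equals $\psi_j(m_j')=t_j'-t_j+\tau^2\|b_j\|^2$. Using $g=2a(v-1)$, we conclude that
$$kL_Q(M')\le kL_Q(M)+a\int(v'-v)^2d\mu-\tau^2\sum_j\|b_j\|^2+O(r)\tau^2 .$$
Local minimality forces $\sum_j\|b_j\|^2\le a\sum_i\dot s_i^2+O(r)$. Letting $r\to0$ gives (S2). The sequence was arbitrary, so the first assertion of Theorem 4 follows.

*Exact optimality.* Under either additional hypothesis, Theorem 2 shows that $P^0$ is a permutation matrix, say $I$. Then $t_j\to0$. For small $r$, only $g_i$ attains the maximum on cluster $i$, so $P=I$ exactly.

On cluster $j$ we now have $v=1+(\mathbb E\ell-\ell)/(2a)$, where $\ell=\|x-m_j\|^2$ and the expectation is under the $j$th mixture component. The condition that $m_j$ is the mean of $\nu_j$ becomes a linear system with matrix $I-\Sigma_j/a$, where $\Sigma_j$ is that component's covariance. This matrix is invertible when $r^2<a$.

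So for small $r$ the local minimum is unique up to relabeling. A global minimum exists, since projecting the models onto the convex hull of the support cannot increase the loss. The two must coincide. ∎

## E Other penalties: proof of Theorem 5

*Part 1.* Choose subgradients $p_\pm$ of $\phi$ at $1\pm2/k$. Differentiability at $1$ gives $p_+-p_-<D^2$ for large $k$.

First place $k/2$ coincident clusters at each of $0$ and $D$. Let $M^0$ have $k/2+1$ models at $0$ and the rest at $D$. For $M$ near $M^0$, spreading each model evenly over its own end is optimal, because crossing to the other end costs more than the price difference. Hence
$$kL(M)=\tfrac k2\big[\phi(1+2/k)+\phi(1-2/k)\big]+\sum_j\|m_j-m_j^0\|^2 .$$
So $M^0$ is a strict local minimum with positive loss.

Now move the clusters to distinct nearby points of $[0,D]$. This changes $L$ by a uniformly small amount on bounded sets, so a local minimum with positive loss survives. The global minimum is zero.

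*Part 2.* At a local minimum the models are weighted means, so all losses are at most $D^2$. Suppose $s_i>1>s_l$. Shifting weight from $i$ to $l$ lowers the penalty at a rate above $D^2$, which contradicts optimality. Hence $P$ is doubly stochastic.

As in Lemma 1, $P$ locally minimizes $V$ among doubly stochastic matrices, which is the exactly balanced setting of [5]. If $P$ were not a permutation matrix, its support would contain a cycle. Along that cycle $V$ is strictly concave, a contradiction. ∎
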